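\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{Fast Global Convergence of Proximal Policy Optimization:\\ An Exponential Speedup from Entropy Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal policy optimization (PPO) maximizes a clipped surrogate objective plus an entropy bonus. It is often regarded as a relative of the natural policy gradient (NPG) method, but the dimension-free guarantees for NPG do not apply to it once clipping is active.

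This paper proves such guarantees for the clipped objective in discounted Markov decision processes, for every fixed clipping parameter. With entropy-augmented returns and a geometrically decreasing entropy coefficient, PPO finds an $\epsilon$-optimal policy of the \emph{unregularized} problem in $\widetilde O\big(\frac{1}{1-\gamma}\log\frac1\epsilon\big)$ iterations, which is the rate of policy iteration. The bound does not depend on the number of states or on a distribution mismatch coefficient. It holds for arbitrary baselines and arbitrary zero-mean noise inside the clipped objective, and it is stable under errors in the critic and in the maximization. Regularization is essential to this result. With a small fixed coefficient $\tau$, the worst-case complexity is of order $\frac{1}{(1-\gamma)\tau}$, and as $\tau\to0$ it becomes exponential in $\frac1{1-\gamma}$. When the advantages are accurate, we also obtain a rate nearly linear in the horizon with the entropy bonus alone, without augmenting the returns.
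\end{abstract}

\tableofcontents

\section{Introduction}

Most policy optimization methods limit how far the policy moves in one iteration. The natural policy gradient (NPG) method and trust region policy optimization \citep{schulman2015} measure the move by a Kullback-Leibler (KL) divergence. Proximal policy optimization (PPO) \citep{schulman2017} instead clips the ratio between new and old action probabilities, and adds an entropy bonus to the resulting objective. PPO has become the standard choice in applications, while most of the convergence theory concerns NPG. This paper develops a theory for PPO and determines what its entropy term contributes.

\subsection{Background and motivation}

\citet{cen2022} proved that entropy-regularized NPG converges linearly at a nearly dimension-free rate. Their aim was to explain why entropy regularization speeds up policy optimization, and PPO was among the algorithms that motivated them. Two questions remained.

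The first is whether the theory reaches PPO. An NPG step changes a log-probability in proportion to the advantage of the action, and analyses of NPG rely on this proportionality. Clipping destroys it. An action with a huge advantage may gain no more than one with a tiny advantage, so that a rare but valuable action can be slow to recover \citep{wang2019}.

The second is whether regularization is the cause of fast convergence. For NPG it turned out to be dispensable, since the unregularized method converges linearly with increasing learning rates \citep{xiao2022,johnson2023}. One would like to know whether the same is true when the size of a step is controlled by clipping.

\subsection{This paper}

We show that entropy regularization gives PPO the iteration complexity of policy iteration, and that this fails by an exponential margin without it.

\paragraph{Settings.} Consider a $\gamma$-discounted Markov decision process (MDP) with state space $\cS$, action space $\cA$ and effective horizon $H=\frac1{1-\gamma}$. Given a clipping parameter $\kappa\in(0,1)$, an entropy coefficient $\tau_t$ and advantage estimates $\hA^{(t)}$, PPO chooses $\pi^{(t+1)}(\cdot|s)$ to maximize
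\begin{equation}\label{eq:ppo}
\mathop{\E}_{a\sim\pi^{(t)}(\cdot|s)}\E\left[\min\left\{\frac{p_a}{\pi^{(t)}(a|s)}\hA^{(t)}(s,a),\ \mathsf{clip}\Big(\frac{p_a}{\pi^{(t)}(a|s)}\Big)\hA^{(t)}(s,a)\right\}\right]+\tau_t\,h(p)
\end{equation}
over $p\in\Delta(\cA)$. Here $\mathsf{clip}$ is the projection onto $[1-\kappa,1+\kappa]$, $h$ is the Shannon entropy, and the inner expectation is over the noise in $\hA^{(t)}$. One iteration means one maximization of \eqref{eq:ppo}, exact or approximate. As in \citet{cen2022}, estimates are assumed to be available for all actions.

\paragraph{Our contributions.} In this preview $\kappa$ is a constant, such as the customary $0.2$.
\begin{itemize}
\item \textbf{Dimension-free linear convergence of exact PPO.} For fixed $\tau$, PPO converges to the optimum of the regularized MDP with contraction factor $1-\kappa(1-\gamma)$, after $O(H/\tau+\log|\cA|)$ initial iterations (Theorem~\ref{thm:fixed}). When $\tau_t$ decreases geometrically, the last iterate is $\epsilon$-optimal for the original MDP after
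\[
O\Big(H\log|\cA|\,\log\frac{H\log|\cA|}{\epsilon}\Big)
\]
iterations (Theorem~\ref{thm:anneal}). This is our main result.
\item \textbf{Stability of approximate PPO.} Under entrywise errors of size $\delta$, the same rate holds down to an error floor $O(H^{3/2}\delta\log|\cA|)$. The update may even be arbitrary on rarely visited states (Theorem~\ref{thm:approx}).
\item \textbf{The entropy bonus alone.} The results above include the entropy in the returns. If the critic instead supplies accurate unregularized advantages, a small fixed bonus gives an $\epsilon$-optimal policy in $\widetilde O(H|\cA|)$ iterations (Theorem~\ref{thm:plain}).
\item \textbf{Lower bounds.} With noisy advantages and a small fixed $\tau\ge0$, PPO can need $\Omega(\min\{2^{H/2},H/\tau\})$ iterations. No schedule of positive coefficients improves on $\Omega(H/\log H)$ (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Comparisons with prior art.} To our knowledge, these are the first dimension-free global rates for the clipped objective with a fixed clipping parameter; see Table~\ref{tab}. \citet{huang2024} proved asymptotic global convergence of a tabular variant of PPO. They also proved an $O(1/\sqrt T)$ best-iterate rate for a neural variant, under concentrability assumptions and with steps that shrink with $T$. \citet{liu2025} analyzed gradient steps on the clipped objective through smoothness and \L ojasiewicz inequalities. They obtained global linear convergence for the forward KL regularizer, and stationarity and local linear convergence for the reverse KL regularizer, which corresponds to entropy. The stochastic forward KL case is treated in \citet{hp2026}. \citet{huang2026} proved global convergence of a PPO variant for post-training when the clipping thresholds are sufficiently wide. These works model the inner gradient steps, whereas we prescribe only the accuracy that the inner loop must reach.

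\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
paper & method & entropy coefficient & iteration complexity\\
\midrule
\citet{agarwal2021} & NPG & none & $O(H^2/\epsilon)$\\
\citet{cen2022} & NPG & fixed & $\widetilde O(H)$\\
\citet{huang2024} & tabular PPO & none & asymptotic\\
\midrule
\textbf{this work} & PPO & none & $2^{\Omega(H)}$\\
\textbf{this work} & PPO & best fixed value & $\widetilde\Theta(H^2/\epsilon)$\\
\textbf{this work} & PPO & geometrically decreasing & $\widetilde\Theta(H)$\\
\textbf{this work} & PPO, accurate advantages & fixed, bonus only & $\widetilde O(H|\cA|)$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of iterations to reach $\|V^\star-V^{(t)}\|_\infty\le\epsilon$ in the original MDP, for constant $\kappa\le1/2$. The first three rows for this work take the worst case over unbiased advantage estimators. The lower bounds assume $\epsilon\le cH$ for a small constant $c$, and the row for the best fixed value assumes $\epsilon\ge H^22^{-H/2}$.}\label{tab}
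\end{table}

\subsection{Other related works}

\citet{liu2019} studied the KL-penalized form of PPO, which is a mirror descent method. \citet{jin2024}, \citet{doering2026} and \citet{su2026} studied the clipped form as a stochastic ascent scheme. For vanilla softmax policy gradient, \citet{mei2020} showed that entropy regularization yields a linear rate with instance-dependent constants, and \citet{li2023} showed that the unregularized method can take exponential time.

We borrow several ideas. The use of monotone soft values together with entrywise control of log-policies follows \citet{cen2022}. Potentials that add a divergence to the value gap, and geometrically vanishing regularization, appear in the theory of policy mirror descent \citep{lan2023,xiao2022,li2024}. The idea of amplifying a delay along a chain of states is from \citet{li2023}. The main new ingredient is Lemma~\ref{lem:step}, which takes the place of the three-point inequality of mirror descent.

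\subsection{Notation}

We write $\Delta(\cA)$ for the probability simplex, $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. Logarithms of vectors and inequalities between vectors are entrywise. The notation $\widetilde O$ hides factors polylogarithmic in the problem parameters and $1/\epsilon$. Throughout,
\begin{equation}\label{eq:const}
H:=\frac1{1-\gamma},\qquad \ell:=\log(1+\kappa),\qquad C:=H(\log|\cA|+\ell),\qquad \omega:=\frac{\kappa\ell}{C}.
\end{equation}
By concavity, $\kappa\log2\le\ell\le\kappa$.

\section{Model and algorithms}

\subsection{Problem settings}

\paragraph{Markov decision processes.} The MDP has finite spaces $\cS$ and $\cA$ with $|\cA|\ge2$, a transition kernel $P$, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. A policy $\pi$ has value function $V^\pi$, Q-function $Q^\pi$, advantage $A^\pi=Q^\pi-V^\pi$ and state transition matrix $P_\pi$. Its discounted visitation distribution from $\rho\in\Delta(\cS)$ is given by $(d^\pi_\rho)^\top=(1-\gamma)\rho^\top(I-\gamma P_\pi)^{-1}$. We fix a deterministic optimal policy $s\mapsto a^\star(s)$, with value $V^\star$, transition matrix $P_\star$ and visitation distribution $d_\rho^\star$.

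\paragraph{Entropy-regularized values.} Let $\Omega(p):=\log|\cA|-h(p)\in[0,\log|\cA|]$ for $p\in\Delta(\cA)$, and define
\[
V^\pi_\tau(s):=\E\Big[\sum_{k\ge0}\gamma^k\big(r(s_k,a_k)-\tau\Omega(\pi(\cdot|s_k))\big)\,\Big|\,s_0=s\Big],\qquad
Q_\tau^\pi(s,a):=r(s,a)+\gamma\mathop{\E}_{s'\sim P(\cdot|s,a)}V_\tau^\pi(s').
\]
These differ from the usual soft values by constants, which do not affect the algorithm. With this normalization $V^\pi_\tau$ is nonincreasing in $\tau$, and
\begin{equation}\label{eq:sandwich}
V^\pi-\tau H\log|\cA|\le V_\tau^\pi\le V^\pi .
\end{equation}
For $q\in\mathbb R^{\cA}$, put
\[
f_q(p):=\ip pq-\tau\Omega(p)=\sum_ap_a\big(q_a-\tau\log(|\cA|p_a)\big),
\]
so that $V^\pi_\tau(s)=f_q(\pi(\cdot|s))$ for $q=Q^\pi_\tau(s,\cdot)$. For $\tau>0$, one policy $\pi_\tau^\star$ maximizes $V_\tau^\pi$ at all states, and it satisfies \citep{nachum2017}
\begin{equation}\label{eq:opt}
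\tau\log\big(|\cA|\pi^\star_\tau(a|s)\big)=Q^\star_\tau(s,a)-V_\tau^\star(s).
\end{equation}

\subsection{Algorithm: PPO with entropy regularization}

The objective of \citet{schulman2017} averages \eqref{eq:ppo} over states. For tabular policies and a state distribution with full support, it is maximized separately at each state. We write $V^{(t)},Q^{(t)},A^{(t)}$ for the unregularized quantities of $\pi^{(t)}$, and $V_\tau^{(t)},Q^{(t)}_\tau$ for its regularized values with coefficient $\tau_t$.

\paragraph{Clipping as a penalty.} Fix $s$ and $t$, and let $\pi=\pi^{(t)}(\cdot|s)$, $q_a=\E[\hA^{(t)}(s,a)]$ and $\alpha_a^\pm=\E[\hA^{(t)}(s,a)_\pm]$. Splitting according to the sign of the estimate, the contribution of action $a$ to the first term of \eqref{eq:ppo} is
\begin{equation}\label{eq:phi}
\phi_a(p_a)=\alpha_a^+\min\{p_a,(1+\kappa)\pi_a\}-\alpha_a^-\max\{p_a,(1-\kappa)\pi_a\}.
\end{equation}
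This is the hinge form of the objective (cf.\ \citealp{huang2024}). Hence maximizing \eqref{eq:ppo} is the same as solving
\begin{equation}\label{eq:step}
\max_{p\in\Delta(\cA)}\ f_q(p)-\sum_a\psi_a(p_a),\qquad
\psi_a(z):=\alpha_a^+\big(z-(1+\kappa)\pi_a\big)_++\alpha_a^-\big((1-\kappa)\pi_a-z\big)_+ .
\end{equation}
We call a solution a \emph{clipped step} from $\pi$ with scores $q$. Adding a constant to $q$, with the weights $\alpha^\pm$ held fixed, does not change it. For $\tau>0$ the solution is unique by strict concavity. It is also strictly positive, because the entropy has infinite slope at the boundary and the $\psi_a$ are Lipschitz. So the iterates are softmax policies.

\paragraph{Exact PPO.} We call the algorithm \emph{exact} if \eqref{eq:ppo} is maximized exactly and the estimates are integrable and unbiased up to a baseline:
\begin{equation}\label{eq:unbiased}
\E\big[\hA^{(t)}(s,a)\big]=Q_\tau^{(t)}(s,a)-b^{(t)}(s)\qquad\text{for some }b^{(t)}:\cS\to\mathbb R .
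\end{equation}
Examples are the soft Q-function itself and entropy-augmented Monte Carlo returns, each minus any baseline. The noise and the baseline do change the iterates, since they enter $\alpha^\pm$. Theorems~\ref{thm:fixed}--\ref{thm:approx} hold for \eqref{eq:step} with arbitrary weights $\alpha^\pm\ge0$. The choice $\alpha^\pm=0$ gives soft policy iteration.

\subsection{A warm-up example: two actions}

With two actions, a clipped step is a one-dimensional problem. The following proposition is proved in Appendix~\ref{app:two}.

\begin{prop}[Two actions]\label{prop:two}
Let $\cA=\{1,2\}$, $\pi=(x,1-x)$ with $0<x<1$, and $\Gamma=q_1-q_2$. Let $(x^+,1-x^+)$ be a clipped step. Put $x^\sharp=(1+e^{-\Gamma/\tau})^{-1}$ if $\tau>0$, and $x^\sharp=0$ if $\tau=0$ and $\Gamma<0$.
\begin{enumerate}
\item[(i)] If $\tau>0$, then $x^+$ lies between $x$ and $x^\sharp$.
\item[(ii)] If $x\le1/2$ and $x^\sharp$ is defined, then $x^+\le\max\{(1-\kappa)x,\,x^\sharp\}$.
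\item[(iii)] If all four weights $\alpha_a^\pm$ exceed $|\Gamma|+\tau|\log\frac{x}{1-x}|$, then $\frac{x^+}{x}$ and $\frac{1-x^+}{1-x}$ lie in $[1-\kappa,1+\kappa]$.
\end{enumerate}
\end{prop}

By (iii), enough noise turns clipping into a hard constraint on the ratios. Suppose that action 1 looks worse by a small margin $g$ for $k$ iterations and then becomes much better. If $\tau=0$, its probability has fallen by the factor $(1-\kappa)^k$, and the repair takes at least $k$ iterations, however small $g$ was. Such a delay can double at each state of a chain. If $\tau>0$, the fall stops near $e^{-g/\tau}$, so the repair time is at most proportional to the margin $g$. Our analysis shows that in every MDP this repair time can be charged to the value gap.

\section{Main results}

\subsection{Exact entropy-regularized PPO}

We begin with a fixed coefficient. The two theorems of this subsection are proved in Section~\ref{sec:exact}.

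\begin{theorem}[Linear convergence with a fixed coefficient]\label{thm:fixed}
Let $\kappa\in(0,1)$ and $\tau_t\equiv\tau>0$, and let $\pi^{(0)}$ be strictly positive. Define
\[
\Psi_t:=\max_{s,a}\Big\{V_\tau^\star(s)-V_\tau^{(t)}(s)+\kappa\tau\log\frac{\pi^\star_\tau(a|s)}{\pi^{(t)}(a|s)}\Big\}.
\]
Exact PPO satisfies $\|V^\star_\tau-V^{(t)}_\tau\|_\infty\le\Psi_t$ and
\begin{equation}\label{eq:rec}
\Psi_{t+1}\le\max\big\{\Psi_t-\kappa\ell\tau,\ (1-\kappa(1-\gamma))\Psi_t\big\}.
\end{equation}
Consequently, for all $t\ge t_0:=\lceil\Psi_0/(\kappa\ell\tau)\rceil$,
\[
\|V^\star_\tau-V^{(t)}_\tau\|_\infty\le H\ell\tau\,\big(1-\kappa(1-\gamma)\big)^{t-t_0}.
\]
For the uniform initialization, $\Psi_0\le H+\kappa\tau\log|\cA|$.
\end{theorem}

The contraction factor of \citet[Theorem 1]{cen2022} for NPG with learning rate $\eta$ is $1-\eta\tau$. Thus $\kappa$ plays the role of the normalized learning rate $\eta\tau/(1-\gamma)$, and the cost of clipping is the initial phase of length $t_0$. By \eqref{eq:sandwich}, $\|V^\star-V^{(t)}\|_\infty\le C\tau$ for $t\ge t_0$. With the uniform initialization and $\epsilon\le H$, the choice $\tau=\epsilon/C$ therefore solves the original MDP to accuracy $\epsilon$ in $O\big(\frac{H^2\log|\cA|}{\kappa^2\epsilon}\big)$ iterations.

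The initial phase disappears if the coefficient starts large and decreases.

\begin{theorem}[Linear convergence for the original MDP]\label{thm:anneal}
Let $\kappa\in(0,1)$, let $\pi^{(0)}$ be uniform, and suppose that $\tau_0\ge3/2$ and $(1-\omega)\tau_t\le\tau_{t+1}\le\tau_t$ for all $t$, with $C$ and $\omega$ as in \eqref{eq:const}. Then exact PPO satisfies
\[
\|V^\star-V^{(t)}\|_\infty\le C\tau_t\qquad\text{for all }t\ge0.
\]
In particular, with $\tau_t=\frac32(1-\omega)^t$, the policy $\pi^{(t)}$ is $\epsilon$-optimal as soon as
\[
t\ \ge\ \frac{\log\big((1+\kappa)|\cA|\big)}{(1-\gamma)\,\kappa\log(1+\kappa)}\,\log\frac{3C}{2\epsilon}.
\]
\end{theorem}

We note three features of this result.
\begin{itemize}
\item \textbf{No hidden quantities.} The bound involves neither $|\cS|$, nor a mismatch coefficient, nor a lower bound on action probabilities. For $\kappa=0.2$ it is at most $28H\log(1.2|\cA|)\log\frac{3C}{2\epsilon}$.
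\item \textbf{A schedule fixed in advance.} The coefficients depend only on $\gamma$, $\kappa$ and $|\cA|$, and the guarantee holds at every iteration.
\item \textbf{Bounded steps suffice.} The known $\widetilde O(H)$ bounds for NPG allow probabilities to change by very large factors in one iteration. Theorem~\ref{thm:anneal} gives that rate even when the weights $\alpha^\pm$ are so large that no probability ever changes by more than a fraction $\kappa$ of its value.
\end{itemize}

\subsection{Approximate entropy-regularized PPO}

In practice the critic is biased and the surrogate is not maximized exactly. Let $p^{(t)}(\cdot|s)$ be the exact maximizer of \eqref{eq:ppo} for the estimates actually used. We call iteration $t$ \emph{$\delta$-accurate at $s$} if, for some number $b$,
\begin{equation}\label{eq:accurate}
\max_a\big|\E[\hA^{(t)}(s,a)]+b-Q_\tau^{(t)}(s,a)\big|\le\delta
\quad\text{and}\quad
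\tau_t\big\|\log\pi^{(t+1)}(\cdot|s)-\log p^{(t)}(\cdot|s)\big\|_\infty\le\delta .
\end{equation}
The next theorem, proved in Section~\ref{sec:approx}, allows this condition to fail at some states.

\begin{theorem}[Linear convergence of approximate PPO]\label{thm:approx}
Let $\pi^{(0)}$ be uniform, let all iterates be strictly positive, and suppose that $\tau_0\ge3/2$ and $(1-\omega/4)\tau_t\le\tau_{t+1}\le\tau_t$. Let $\cB_t$ be the set of states at which iteration $t$ is not $\delta_t$-accurate, where
\[
\delta_t:=\kappa\sqrt{1-\gamma}\,\tau_t/16 .
\]
Then for every $\rho\in\Delta(\cS)$ and every $t\ge0$,
\begin{equation}\label{eq:approx}
V^\star(\rho)-V^{(t)}(\rho)\le C\tau_t+H^3(1+\tau_0\log|\cA|)\sum_{k<t}d^{\pi^{(k+1)}}_{d^\star_\rho}(\cB_k).
\end{equation}
\end{theorem}

Suppose first that every iteration is $\delta$-accurate at every state, and stop decreasing $\tau_t$ at $16\delta\sqrt H/\kappa$. Then all $\cB_t$ are empty, and the error converges linearly to at most
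\[
\frac{16\log((1+\kappa)|\cA|)}{\kappa}\cdot\frac{\delta}{(1-\gamma)^{3/2}}.
\]
The power of the horizon is smaller than in the floor $\delta/(1-\gamma)^2$ of approximate policy iteration \citep{bertsekas1996} and of \citet[Theorem 2]{cen2022}. (Other schemes, such as nonstationary policy iteration, attain $\delta/(1-\gamma)$; see \citealp{scherrer2012}.)

With function approximation, errors are usually small only on average. Suppose that the smallest $\delta$ for which \eqref{eq:accurate} holds at iteration $k$ has mean square $\varepsilon_k$ under the state distribution in \eqref{eq:approx}. By Markov's inequality, the $k$-th summand is then at most $\varepsilon_k/\delta_k^2$. So inverse-polynomial mean-square accuracy suffices, whatever the number of states.

\begin{remark}
The law of $\hA^{(t)}(s,a)$ may be the empirical law of $n$ truncated rollouts from $(s,a)$, each clipped separately in \eqref{eq:ppo}. By Hoeffding's inequality, $n=\widetilde O(H^2/\delta_t^2)$ rollouts of length $\widetilde O(H)$ ensure \eqref{eq:accurate} with high probability. With a generative model, PPO therefore finds an $\epsilon$-optimal policy from $\widetilde O\big(|\cS||\cA|H^7/(\kappa^4\epsilon^2)\big)$ transitions. We have not tried to optimize this bound.
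\end{remark}

\subsection{PPO with unregularized advantages}

Many implementations keep the bonus in \eqref{eq:ppo} but leave the entropy out of the returns. The values then need not increase. If the advantages are accurate, however, PPO still converges quickly, and even a very small fixed bonus suffices. The proof is in Section~\ref{sec:plain}.

\begin{theorem}[Convergence with the entropy bonus alone]\label{thm:plain}
Let $\kappa\in(0,1)$ and $\tau_t\equiv\tau\in(0,1]$, and let $\pi^{(0)}$ be strictly positive. Suppose that \eqref{eq:ppo} is maximized exactly, with deterministic estimates obeying $\|\hA^{(t)}-A^{(t)}\|_\infty\le\tau$. Put
\[
\Lambda:=4+\log\frac{|\cA|H}{\tau},\qquad K:=|\cA|+\Big\lceil\frac\Lambda\ell\Big\rceil .
\]
Then for all $t\ge0$,
\[
\|V^\star-V^{(t)}\|_\infty\le H\gamma^{\lfloor t/K\rfloor}+2K\Lambda H^2\tau .
\]
\end{theorem}

Choosing $\tau=\widetilde\Theta\big(\epsilon/(H^2(|\cA|+1/\kappa))\big)$ gives an $\epsilon$-optimal policy in $\widetilde O(H(|\cA|+1/\kappa))$ iterations. The bound is the same for every initialization, however small the initial probabilities of the optimal actions. The mechanism differs from that of Theorem~\ref{thm:anneal}. Without noise, the surrogate is flat on one side of the clipping range, and there the bonus can lift a rare action in a single step.

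\subsection{Lower bounds}

Finally, we show that the rates in Theorems~\ref{thm:fixed} and~\ref{thm:anneal} cannot be substantially improved. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal constant $c>0$ such that the following hold for $H\ge16$ and $\kappa\le1/2$. Each statement concerns exact PPO with the uniform initialization, on an MDP with two actions and at most $H$ states.
\begin{enumerate}
\item[(a)] For every fixed $\tau\in[0,c]$, there are an MDP and estimators obeying \eqref{eq:unbiased} and $|\hA^{(t)}|\le13H$ such that $\|V^\star-V^{(t)}\|_\infty$ and $\|V_\tau^\star-V_\tau^{(t)}\|_\infty$ are both at least $cH$ whenever
\[
t<\frac c\kappa\min\Big\{2^{H/2},\ \frac H\tau\Big\}.
\]
\item[(b)] There is an MDP such that, for all positive coefficients $(\tau_t)$ and all estimators obeying \eqref{eq:unbiased}, one has $\|V^\star-V^{(t)}\|_\infty\ge H/4$ whenever $(t+1)\lceil\log_2H\rceil\le\lfloor H/8\rfloor$.
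\end{enumerate}
\end{theorem}

For constant $\kappa$ and $H2^{-H/2}\le\tau\le c$, part (a) shows that the initial phase in Theorem~\ref{thm:fixed} has the right length. In this range the worst-case speed of PPO is proportional to its entropy coefficient. The noise in part (a) is of order $H$, like the range of a Monte Carlo return. Part (b) shows that Theorem~\ref{thm:anneal} is optimal in $H$ up to logarithms.

No fixed coefficient matches the decreasing schedule. Consider a single state with rewards $\min\{\tau,1\}$ and $0$. By Proposition~\ref{prop:two}(i), the worse action always has probability at least $1/(1+e)$, so every iterate loses at least $H\min\{\tau,1\}/4$. Reaching an accuracy $\epsilon<cH/4$ on all MDPs thus forces $\tau\le4\epsilon/H$. Part (a) then gives the lower bound $\frac{c}{4\kappa}\min\{2^{H/2},H^2/\epsilon\}$ used in Table~\ref{tab}.

\section{Analysis}

\subsection{Main pillars for the convergence analysis}

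\paragraph{A dichotomy for clipped steps.} The first lemma says that each action either grows by the full factor $1+\kappa$, or ends with a log-probability controlled by its score and by the improvement made in the step.

\begin{lemma}[Clipped step]\label{lem:step}
Let $\tau>0$, let $p$ be a clipped step from $\pi>0$ with scores $q$, and let $G:=f_q(p)-f_q(\pi)$. There is a number $\nu$ such that the residuals $\xi_a:=q_a-\tau\log(|\cA|p_a)-\nu$ satisfy
\begin{equation}\label{eq:G}
G=\tau\KL(\pi\,\|\,p)+\sum_a|p_a-\pi_a||\xi_a|\ \ge\ \tau\KL(\pi\,\|\,p)+\kappa\sum_a\pi_a|\xi_a| .
\end{equation}
In particular $G\ge0$. Moreover, for every action $a$,
\begin{equation}\label{eq:dich}
\tau\log\frac1{p_a}\le\max\Big\{\tau\log\frac1{\pi_a}-\ell\tau,\ \ f_q(\pi)-q_a+\tau\log|\cA|+\frac G\kappa\Big\}.
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:step}. \end{proof}

The weights $\alpha^\pm$ do not appear in \eqref{eq:dich}, which is why the noise and the baseline do not affect our rates. The term $G/\kappa$ can be large. It will cancel against the gain in value once the log-probability is given weight $\kappa$ in the potential.

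\paragraph{From local to global improvement.} The second lemma is the regularized form of the performance difference lemma of \citet{kakade2002}.

\begin{lemma}[Performance difference]\label{lem:pd}
Let $\tau\ge0$. For policies $\pi,\pi'$, put $g(s):=f_{Q_\tau^\pi(s,\cdot)}(\pi'(\cdot|s))-V_\tau^\pi(s)$. Then
\[
V^{\pi'}_\tau-V_\tau^\pi=(I-\gamma P_{\pi'})^{-1}g .
\]
In particular, if $g\ge-\zeta$ for a constant $\zeta\ge0$, then $V^{\pi'}_\tau-V^\pi_\tau\ge g-\gamma H\zeta\ge-H\zeta$.
\end{lemma}
\begin{proof}
The Bellman equation for $\pi'$ gives $V^{\pi'}_\tau-V^\pi_\tau=g+\gamma P_{\pi'}(V_\tau^{\pi'}-V_\tau^\pi)$. Both claims follow from $(I-\gamma P_{\pi'})^{-1}=\sum_{k\ge0}\gamma^kP_{\pi'}^k$.
\end{proof}

\subsection{Analysis of exact entropy-regularized PPO}\label{sec:exact}

By \eqref{eq:unbiased}, $\pi^{(t+1)}(\cdot|s)$ is a clipped step from $\pi^{(t)}(\cdot|s)$ with scores $q=Q_\tau^{(t)}(s,\cdot)$, and $f_q(\pi^{(t)}(\cdot|s))=V_\tau^{(t)}(s)$. Let $G_t(s)\ge0$ be the improvement in Lemma~\ref{lem:step}. By Lemma~\ref{lem:pd} and $\tau_{t+1}\le\tau_t$,
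\begin{equation}\label{eq:mono}
V_\tau^{(t+1)}\ \ge\ V_{\tau_t}^{\pi^{(t+1)}}\ \ge\ V_\tau^{(t)}+G_t .
\end{equation}

\subsubsection{A fixed coefficient (Theorem~\ref{thm:fixed})}

Put $D_t:=V_\tau^\star-V_\tau^{(t)}\ge0$ and $y_t(s,a):=\tau\log\big(\pi_\tau^\star(a|s)/\pi^{(t)}(a|s)\big)$. Both policies sum to one, so $\max_ay_t(s,a)\ge0$ and $\|D_t\|_\infty\le\Psi_t$.

Add $\tau\log\pi_\tau^\star(a|s)$ to both sides of \eqref{eq:dich}. Using \eqref{eq:opt} and $Q_\tau^\star-Q_\tau^{(t)}\le\gamma\|D_t\|_\infty$, we obtain
\[
y_{t+1}(s,a)\le\max\Big\{y_t(s,a)-\ell\tau,\ \ \gamma\|D_t\|_\infty-D_t(s)+\frac{G_t(s)}\kappa\Big\}.
\]
Multiply by $\kappa$ and add the inequality $D_{t+1}(s)\le D_t(s)-G_t(s)$ from \eqref{eq:mono}. The improvement cancels in the second branch and can be dropped in the first:
\[
D_{t+1}(s)+\kappa y_{t+1}(s,a)\le\max\big\{D_t(s)+\kappa y_t(s,a)-\kappa\ell\tau,\ \ (1-\kappa)D_t(s)+\kappa\gamma\|D_t\|_\infty\big\}.
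\]
Maximizing over $(s,a)$ proves \eqref{eq:rec}.

The first term in \eqref{eq:rec} is the larger one exactly when $\Psi_t\ge H\ell\tau$. Hence $\Psi_t$ falls by at least $\kappa\ell\tau$ per iteration until it is at most $H\ell\tau$, which happens by time $t_0$. From then on it contracts by the factor $1-\kappa(1-\gamma)$. For the uniform policy, $V_\tau^{(0)}\ge0$, $V_\tau^\star\le H$ and $y_0\le\tau\log|\cA|$, which gives the bound on $\Psi_0$. \qed

\subsubsection{A decreasing coefficient (Theorem~\ref{thm:anneal})}

We now compare directly with the unregularized optimum. Put
\[
D_t:=V^\star-V_\tau^{(t)},\qquad y_t(s):=\tau_t\log\frac1{\pi^{(t)}(a^\star(s)|s)},\qquad \Phi_t:=D_t+\kappa y_t .
\]
By \eqref{eq:sandwich}, $0\le V^\star-V^{(t)}\le D_t\le\Phi_t$. It therefore suffices to prove $\Phi_t\le C\tau_t$ by induction.

\paragraph{Step 1: initialization.} We have $\Phi_0\le H+\kappa\tau_0\log|\cA|$. Since $\ell\ge\kappa\log2$,
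\[
C-\kappa\log|\cA|\ \ge\ H\big((1-\kappa)\log|\cA|+\ell\big)\ \ge\ H\log2 .
\]
As $\tau_0\log2\ge1$, this gives $\Phi_0\le C\tau_0$.

\paragraph{Step 2: induction.} The Bellman equation for $V^\star$ gives
\begin{equation}\label{eq:star}
V_\tau^{(t)}(s)-Q_\tau^{(t)}(s,a^\star(s))=\gamma(P_\star D_t)(s)-D_t(s).
\end{equation}
Apply \eqref{eq:dich} to $a^\star(s)$ and use $\tau_{t+1}\le\tau_t$. Entrywise,
\[
y_{t+1}\le\max\big\{y_t-\ell\tau_t,\ \ \gamma P_\star D_t-D_t+\tau_t\log|\cA|+G_t/\kappa\big\}.
\]
Together with $D_{t+1}\le D_t-G_t$, this yields
\[
\Phi_{t+1}\le\max\big\{\Phi_t-\kappa\ell\tau_t,\ \ (1-\kappa)D_t+\kappa\gamma P_\star D_t+\kappa\tau_t\log|\cA|\big\}.
\]
Now use $D_t\le\Phi_t\le C\tau_t$ and $(1-\gamma)C=\log|\cA|+\ell$. Each branch is at most
\[
(C-\kappa\ell)\tau_t=C(1-\omega)\tau_t\le C\tau_{t+1},
\]
which completes the induction. \qed

\subsection{Analysis of approximate entropy-regularized PPO}\label{sec:approx}

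\paragraph{Step 1: an inexact step.} The KL term in \eqref{eq:G} makes the loss of value quadratic in the error. This is the source of the exponent $3/2$ in the error floor.

\begin{lemma}[Inexact clipped step]\label{lem:inexact}
In the setting of Lemma~\ref{lem:step}, let $Q\in\mathbb R^\cA$ and $\pi'\in\Delta(\cA)$ obey $\|q-Q\|_\infty\le\delta$ and $\tau\|\log\pi'-\log p\|_\infty\le\delta$, where $\delta\le\kappa\tau/16$. Then
\begin{align}
f_Q(\pi')-f_Q(\pi)&\ge\frac G2-\frac{6\delta^2}\tau,\label{eq:in1}\\
\tau\log\frac1{\pi'_a}&\le3\delta+\max\Big\{\tau\log\frac1{\pi_a}-\ell\tau,\ \ f_Q(\pi)-Q_a+\tau\log|\cA|+\frac G\kappa\Big\}\quad\text{for all }a.\label{eq:in2}
\end{align}
\end{lemma}
\begin{proof} See Appendix~\ref{app:inexact}. \end{proof}

\paragraph{Step 2: accounting for the exceptional states.} Keep $D_t$ and $y_t$ from the proof of Theorem~\ref{thm:anneal}, but now set $\Phi_t:=D_t+\frac\kappa2y_t$. Let $M:=H(1+\tau_0\log|\cA|)$. By \eqref{eq:sandwich}, $0\le D_t\le M$. The function $g$ of Lemma~\ref{lem:pd} is always at least $-M$, because $Q_\tau^{(t)}\ge-\gamma H\tau_0\log|\cA|$, $V_\tau^{(t)}\le H$ and $\gamma H+1=H$.

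For $s\notin\cB_t$, apply Lemma~\ref{lem:inexact} with $Q=Q_\tau^{(t)}(s,\cdot)$, and let $G_t(s)$ be the resulting $G$. Set $G_t=0$ on $\cB_t$. Then $g\ge G_t/2-6\delta_t^2/\tau_t-M\mathbf 1_{\cB_t}$, so Lemma~\ref{lem:pd} and $\tau_{t+1}\le\tau_t$ give
\begin{equation}\label{eq:Dapprox}
D_{t+1}\le D_t-\frac{G_t}2+\frac{6H\delta_t^2}{\tau_t}+R_t,\qquad R_t:=M(I-\gamma P_{\pi^{(t+1)}})^{-1}\mathbf 1_{\cB_t}\ \ge\ M\mathbf 1_{\cB_t}.
\end{equation}
Define $Y_t:=(I-\gamma P_\star)^{-1}\sum_{k<t}R_k$. Then $Y_t\ge0$, $\gamma P_\star Y_t\le Y_t$ and $Y_{t+1}\ge Y_t+R_t$.

\paragraph{Step 3: induction.} We claim that
\begin{equation}\label{eq:claim}
\Phi_t(s)\le C\tau_t+Y_t(s)\qquad\text{whenever }Y_t(s)<M .
\end{equation}
Since $D_t\le\min\{\Phi_t,M\}$, the claim implies $D_t\le C\tau_t+Y_t$ at every state. Averaging this over $\rho$ gives \eqref{eq:approx}.

The case $t=0$ follows from the initialization step for Theorem~\ref{thm:anneal}. Assume \eqref{eq:claim} at time $t$, and let $Y_{t+1}(s)<M$. Then $Y_t(s)<M$ and $s\notin\cB_t$. By \eqref{eq:star}, \eqref{eq:in2} and \eqref{eq:Dapprox}, at the state $s$,
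\[
\Phi_{t+1}\le R_t+\frac{6H\delta_t^2}{\tau_t}+\frac{3\kappa\delta_t}2+\max\Big\{\Phi_t-\frac{\kappa\ell\tau_t}2,\ \Big(1-\frac\kappa2\Big)D_t+\frac\kappa2\big(\gamma P_\star D_t+\tau_t\log|\cA|\big)\Big\}.
\]
By the induction hypothesis, $\gamma P_\star Y_t\le Y_t$ and the definition of $C$, both branches are at most $Y_t+(C-\kappa\ell/2)\tau_t$. By the choice of $\delta_t$,
\[
\frac{6H\delta_t^2}{\tau_t}+\frac{3\kappa\delta_t}2\le\frac{30}{256}\kappa^2\tau_t\le\frac{\kappa\ell\tau_t}4 .
\]
Hence $\Phi_{t+1}(s)\le Y_{t+1}(s)+C(1-\omega/4)\tau_t\le Y_{t+1}(s)+C\tau_{t+1}$. This proves Theorem~\ref{thm:approx}. \qed

\subsection{Analysis of PPO with unregularized advantages}\label{sec:plain}

Let $g_t(s):=\ip{\pi^{(t+1)}(\cdot|s)}{A^{(t)}(s,\cdot)}$. Call iteration $t$ \emph{successful at $s$} if
\[
g_t(s)\ge A^{(t)}(s,a^\star(s))-2\tau\Lambda .
\]
A successful iteration gains almost as much at $s$ as switching to the optimal action would.

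\begin{lemma}[Frequent success]\label{lem:success}
Under the assumptions of Theorem~\ref{thm:plain}, $g_t\ge-\tau\Lambda$ for all $t$. Moreover, for every state $s$, any $K$ consecutive iterations include one that is successful at $s$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:success}. \end{proof}

Lemma~\ref{lem:pd}, applied to the unregularized values, gives $V^{(t+1)}\ge V^{(t)}-H\tau\Lambda$ for every $t$. At a successful iteration it also gives
\[
V^{(t+1)}(s)\ge V^{(t)}(s)+g_t(s)-\gamma H\tau\Lambda\ge Q^{(t)}(s,a^\star(s))-(H+1)\tau\Lambda .
\]
Fix $k$ and $s$, and choose a successful $t\in\{k,\dots,k+K-1\}$. Use the second inequality at iteration $t$ and the first at the other $K-1$ iterations. This yields
\[
V^{(k+K)}(s)\ge Q^{(k)}(s,a^\star(s))-(KH+1)\tau\Lambda ,
\]
and hence
\[
\|V^\star-V^{(k+K)}\|_\infty\le\gamma\|V^\star-V^{(k)}\|_\infty+2KH\tau\Lambda .
\]
Iterating from $k=t\bmod K$, where the gap is at most $H$, proves Theorem~\ref{thm:plain}. \qed

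\section{Discussions}

For NPG, the effect of entropy regularization can be reproduced by increasing the learning rate. For PPO with noisy advantages, clipping caps the step, and regularization makes the difference between exponential and nearly linear dependence on the horizon. Several questions remain open.
\begin{itemize}
\item \emph{Noisy unregularized advantages.} Theorems~\ref{thm:fixed}--\ref{thm:approx} allow arbitrary noise but use entropy-augmented returns, while Theorem~\ref{thm:plain} uses ordinary returns but accurate advantages. We do not know whether the bonus alone gives a polynomial bound under large noise.
\item \emph{On-policy sampling.} Condition \eqref{eq:accurate} concerns all actions, including those that the current policy rarely takes. Our results do not cover a surrogate built only from sampled actions.
\item \emph{The inner loop.} Theorem~\ref{thm:approx} asks for log-probabilities within $\kappa\sqrt{1-\gamma}/16$ of the maximizer. It would be useful to know when a few epochs of a first-order optimizer achieve this.
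\item \emph{Sharper dependencies.} Our upper bounds scale as $\kappa^{-2}$ and the lower bound in Theorem~\ref{thm:lower}(a) as $\kappa^{-1}$. We also do not know whether the factor $|\cA|$ in Theorem~\ref{thm:plain} is necessary.
\end{itemize}

\appendix

\section{Proof for the two-action case (Proposition~\ref{prop:two})}\label{app:two}

Write the objective of \eqref{eq:step} at $p=(z,1-z)$ as $F(z)-\psi(z)$. The function $F$ is concave, with $F'(z)=\Gamma-\tau\log\frac z{1-z}$. Whenever $x^\sharp$ is defined, $F$ increases strictly up to $x^\sharp$ and decreases strictly after it. The function $\psi$ is convex and nonnegative. It vanishes on the interval $J\ni x$ where both ratios lie in $[1-\kappa,1+\kappa]$.

If $z$ lies outside the segment between $x$ and $x^\sharp$, moving it toward that segment increases $F$ and does not increase $\psi$. This proves (i).

If $x\le1/2$, then $J=[(1-\kappa)x,(1+\kappa)x]$, so $\psi$ is nondecreasing on $[(1-\kappa)x,1]$. Hence $F-\psi$ decreases strictly beyond $\max\{(1-\kappa)x,x^\sharp\}$, which proves (ii).

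To the right of $J$, the slope of $\psi$ is at least the smallest weight, while $F'\le F'(x)$. Under the assumption of (iii), $F-\psi$ therefore decreases strictly there. The left side is symmetric, so $x^+\in J$. \qed

\section{Proof for key lemmas}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Since $p>0$, the optimality conditions for \eqref{eq:step} give a multiplier $\nu$ such that $\xi_a\in\partial\psi_a(p_a)$ for every $a$. From the form of $\psi_a$,
\begin{equation}\label{eq:kkt}
\xi_a>0\ \Longrightarrow\ p_a\ge(1+\kappa)\pi_a,\qquad\quad \xi_a<0\ \Longrightarrow\ p_a\le(1-\kappa)\pi_a .
\end{equation}
Substituting $q_a=\nu+\xi_a+\tau\log(|\cA|p_a)$ into $f_q$ gives
\begin{equation}\label{eq:f}
f_q(p)=\nu+\ip p\xi,\qquad f_q(\pi)=\nu+\ip\pi\xi-\tau\KL(\pi\,\|\,p).
\end{equation}
By \eqref{eq:kkt}, $(p_a-\pi_a)\xi_a=|p_a-\pi_a||\xi_a|\ge\kappa\pi_a|\xi_a|$. Subtracting the two identities therefore proves \eqref{eq:G}. The second identity and \eqref{eq:G} then bound the multiplier:
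\[
\nu-f_q(\pi)\le\tau\KL(\pi\,\|\,p)+\sum_a\pi_a|\xi_a|\le\frac G\kappa .
\]
Now fix $a$. If $\xi_a>0$, then \eqref{eq:kkt} gives the first branch of \eqref{eq:dich}. If $\xi_a\le0$, then $\tau\log(1/p_a)\le\nu-q_a+\tau\log|\cA|$, and the bound on $\nu$ gives the second branch. \qed

\subsection{Proof of Lemma~\ref{lem:inexact}}\label{app:inexact}

Put $u:=q-Q$. By Pinsker's inequality and \eqref{eq:G}, $\|p-\pi\|_1\le\sqrt{2G/\tau}$. Hence
\[
f_Q(p)-f_Q(\pi)=G-\ip{p-\pi}u\ge G-\delta\sqrt{2G/\tau}\ge\frac{3G}4-\frac{2\delta^2}\tau .
\]
Next, $Q-\tau\log(|\cA|p)=\nu+\xi-u$, so
\[
f_Q(\pi')-f_Q(p)=\ip{\pi'-p}{\xi}-\ip{\pi'-p}{u}-\tau\KL(\pi'\,\|\,p).
\]
Let $\zeta:=\delta/\tau\le\kappa/16$. Then $|\pi'_a-p_a|\le(e^\zeta-1)p_a\le2\zeta p_a$. We bound the three terms in turn.
\begin{itemize}
\item By \eqref{eq:G}, $\sum_ap_a|\xi_a|\le\sum_a(|p_a-\pi_a|+\pi_a)|\xi_a|\le2G/\kappa$. So $|\ip{\pi'-p}\xi|\le4\zeta G/\kappa\le G/4$.
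\item We have $|\ip{\pi'-p}u|\le2\zeta\delta=2\delta^2/\tau$.
\item Adding the reverse divergence gives $\tau\KL(\pi'\,\|\,p)\le\tau\ip{\pi'-p}{\log\pi'-\log p}\le2\delta^2/\tau$.
\end{itemize}
Summing these bounds proves \eqref{eq:in1}. Finally, $\tau\log(1/\pi'_a)\le\tau\log(1/p_a)+\delta$ and $f_q(\pi)-q_a\le f_Q(\pi)-Q_a+2\delta$. Together with \eqref{eq:dich}, these give \eqref{eq:in2}. \qed

\subsection{Proof of Lemma~\ref{lem:success}}\label{app:success}

Fix $s$ and write $a^\star=a^\star(s)$. For one iteration, abbreviate $\pi=\pi^{(t)}(\cdot|s)$, $p=\pi^{(t+1)}(\cdot|s)$, $A=A^{(t)}(s,\cdot)$ and $\hA=\hA^{(t)}(s,\cdot)$. Note that $\ip\pi A=0$ and $|\hA_a|\le2H$.

\paragraph{Step 1: optimality conditions.} There are a number $\lambda$ and supergradients $\sigma_a$ of the functions $\phi_a$ in \eqref{eq:phi} at $p_a$ such that
\begin{equation}\label{eq:sigma}
\sigma_a=\lambda+\tau\log p_a,\qquad\text{and hence}\qquad\ip p\sigma=\lambda-\tau h(p).
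\end{equation}
Since the estimates are deterministic, $\sigma_a$ lies between $0$ and $\hA_a$. If $\hA_a>0$, then $\sigma_a=\hA_a$ when $p_a<(1+\kappa)\pi_a$, and $\sigma_a=0$ when $p_a>(1+\kappa)\pi_a$. With $\theta:=e^{-\lambda/\tau}$, it follows that
\begin{equation}\label{eq:level}
\hA_a>0\ \Longrightarrow\ \theta\le p_a\le\max\{\theta,(1+\kappa)\pi_a\},\qquad\quad \hA_a\le0\ \Longrightarrow\ p_a\le\theta .
\end{equation}
We also have $\phi_a(z)\le z\hA_a$, with equality at $z=\pi_a$. Comparing the objective at $p$ and at $\pi$ gives $\ip p\hA+\tau\log|\cA|\ge\ip\pi\hA\ge-\tau$. Therefore
\begin{equation}\label{eq:loss}
g_t(s)=\ip pA\ge-\tau(\log|\cA|+2)\ge-\tau\Lambda,
\end{equation}
which is the first claim.

\paragraph{Step 2: at an unsuccessful iteration, the optimal action grows.} Let $x_t:=\pi^{(t)}(a^\star|s)$. We show that if iteration $t$ is unsuccessful, then
\begin{equation}\label{eq:grow}
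x_{t+1}\ge\max\{\theta,(1+\kappa)x_t\}.
\end{equation}
By \eqref{eq:loss} and the definition of success,
\[
\hA_{a^\star}\ge A_{a^\star}-\tau>2\tau\Lambda-\tau(\log|\cA|+3)\ge\tau\Lambda .
\]
So $x_{t+1}\ge\theta$ by \eqref{eq:level}. Suppose that $x_{t+1}<(1+\kappa)x_t$. Then $\sigma_{a^\star}=\hA_{a^\star}$, so $\lambda\ge\hA_{a^\star}$ by \eqref{eq:sigma}, and $\theta\le e^{-\Lambda}$. Using \eqref{eq:sigma} and \eqref{eq:level},
\[
\ip p\hA\ge\ip p\sigma-\sum_{a:\,\hA_a\le0}p_a|\hA_a|\ge\lambda-\tau\log|\cA|-2H|\cA|e^{-\Lambda}\ge\hA_{a^\star}-\tau(\log|\cA|+1).
\]
Thus $g_t(s)\ge A_{a^\star}-\tau(\log|\cA|+3)$, and the iteration is successful. This contradiction proves \eqref{eq:grow}.

\paragraph{Step 3: the optimal action overtakes the others.} Let $\mathcal L_t:=\{a:\pi^{(t)}(a|s)\le x_t\}$, which contains $a^\star$. By \eqref{eq:level} and \eqref{eq:grow}, an unsuccessful iteration satisfies
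\[
\mathcal L_{t+1}\supseteq\mathcal L_t\cup\{a:\hA_a\le0\}.
\]
Among $|\cA|$ consecutive unsuccessful iterations, there is therefore one with $\mathcal L_{t+1}=\mathcal L_t$. At that iteration, every action with $\hA_a\le0$ has $\pi_a\le x_t$. We claim that then $x_{t+1}\ge e^{-\Lambda}$.

This follows from \eqref{eq:grow} if $x_t\ge e^{-\Lambda}$. Otherwise $\ip\pi{\hA_-}\le2H|\cA|e^{-\Lambda}\le\tau$. Since $\ip\pi\hA\le\tau$, we get $\ip\pi{\hA_+}\le2\tau$. By Step 1, $p_a\sigma_a\le(1+\kappa)\pi_a(\hA_a)_+$ for every $a$. So \eqref{eq:sigma} gives
\[
\lambda\le4\tau+\tau\log|\cA|\le\tau\Lambda ,
\]
and $x_{t+1}\ge\theta\ge e^{-\Lambda}$, as claimed.

After $|\cA|$ consecutive unsuccessful iterations, the probability of $a^\star$ is thus at least $e^{-\Lambda}$. By \eqref{eq:grow}, another $\lceil\Lambda/\ell\rceil$ unsuccessful iterations would raise it to at least $1$. This is impossible, because the iterates are strictly positive and $|\cA|\ge2$. \qed

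\section{Proof for the lower bounds (Theorem~\ref{thm:lower})}\label{app:lower}

\paragraph{The chain.} There are states $0,1,\dots,n$, an absorbing goal with reward $1$, and an absorbing sink with reward $0$. At state $i$, both actions have reward $1$. The action \textsf{go} leads to state $i-1$, or to the goal if $i=0$. The action \textsf{quit} leads to the sink with probability $c_i/(\gamma H)$ and to the goal otherwise, where $c_i\in[0,H/2]$ is specified below. Always choosing \textsf{go} is optimal, and $V^\star(i)=H$.

The two actions are identical at the absorbing states. With positive coefficients the policy there remains uniform, since that maximizes $f_q$ and incurs no penalty in \eqref{eq:step}. The regularized values of the goal and the sink are thus $H$ and $0$, as they also are when $\tau=0$.

Let $x_t(i):=\pi^{(t)}(\textsf{go}|i)$ and $w_t(i):=H-V_\tau^{(t)}(i)\ge0$, with $w_t(-1):=0$. The Bellman equation gives
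\begin{align}
\Gamma_t(i)&:=Q_\tau^{(t)}(i,\textsf{go})-Q_\tau^{(t)}(i,\textsf{quit})=c_i-\gamma w_t(i-1),\label{eq:gap}\\
w_t(i)&\ge x_t(i)\,\gamma w_t(i-1)+(1-x_t(i))c_i=c_i-x_t(i)\Gamma_t(i).\label{eq:w}
\end{align}

\subsection{Proof of part (a)}

\paragraph{Step 1: the estimator.} Let $\hA^{(t)}(s,a)=Q_\tau^{(t)}(s,a)-V_\tau^{(t)}(s)\pm11H$, with a fair random sign. Since $\tau\le1$, all regularized values lie in $[-H,H]$. Hence $|\hA^{(t)}|\le13H$, all weights $\alpha_a^\pm$ are at least $4.5H$, and $|\Gamma_t(i)|\le2H$. By Proposition~\ref{prop:two}(i) and induction, $\tau|\log\frac{x_t(i)}{1-x_t(i)}|\le2H$. Proposition~\ref{prop:two}(iii) therefore applies at every iteration, and all probability ratios lie in $[1-\kappa,1+\kappa]$. For $\tau=0$, this holds for every choice of maximizer.

\paragraph{Step 2: the parameters.} Let $\beta:=e^{-18}$ and $c:=\beta/256$. With the convention $1/0=\infty$, put
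\[
n:=\Big\lfloor\min\Big\{\frac H2,\ \log_2\frac{\beta H}{128\tau}\Big\}\Big\rfloor,\qquad g_i:=\frac{\beta H}{32}\big(2^{-i}+2^{i-n}\big)\quad(1\le i\le n).
\]
Set $c_0:=H/2$ and $m_0:=\beta H$, and for $i\ge1$ set
\[
c_i:=\gamma m_{i-1}-g_i,\qquad m_i:=c_i-g_i .
\]
Since $\gamma^n\ge1/2$ and $\sum_ig_i\le3\beta H/32$, we have $\beta H/4\le m_i\le c_i\le\beta H$ for $1\le i\le n$. Let $T_i$ be the first time $t$ with $w_t(i)<m_i$, or $\infty$ if there is none. We prove by induction that
\begin{equation}\label{eq:T}
\ell T_i\ge N_i:=2^i+i+7 .
\end{equation}

\paragraph{Step 3: the delay doubles at each state.} For $\kappa\le1/2$, we have $e^{-2\ell}\le1-\kappa\le e^{-\ell}$. By Step 1, $1-x_t(0)\ge e^{-2\ell t}/2$, so \eqref{eq:w} gives $w_t(0)\ge e^{-2\ell t}H/4$. Hence $\ell T_0\ge8=N_0$.

Let $i\ge1$. For $t<T_{i-1}$, \eqref{eq:gap} gives $\Gamma_t(i)\le-g_i$, and then $w_t(i)\ge c_i$ by \eqref{eq:w}. So $T_i\ge T_{i-1}$, and we may assume that both are finite. Applying Proposition~\ref{prop:two}(ii) at each of these times gives
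\[
x_{T_{i-1}}(i)\le\max\big\{(1-\kappa)^{T_{i-1}},\,e^{-g_i/\tau}\big\}\le e^{-N_{i-1}}.
\]
Here we used the induction hypothesis and $g_i/\tau\ge4\cdot2^i\ge N_{i-1}$, which follows from the choice of $n$.

At time $T_i$, \eqref{eq:w} and $\Gamma_t(i)\le c_i$ force $x_{T_i}(i)>g_i/c_i\ge2^{-i-5}$. The probability grows by at most the factor $e^\ell$ per iteration, so
\[
\ell(T_i-T_{i-1})\ge N_{i-1}-(i+5).
\]
Therefore $\ell T_i\ge2N_{i-1}-(i+5)=N_i$, which proves \eqref{eq:T}.

\paragraph{Step 4: conclusion.} By \eqref{eq:T} and $\ell\le\kappa$,
\[
T_n\ge\frac{2^n}\kappa\ge\frac c\kappa\min\Big\{2^{H/2},\frac H\tau\Big\},
\]
and $w_t(n)\ge\beta H/4$ for $t<T_n$. A trajectory visits at most $n+1$ chain states. The regularizer at these states therefore changes any value by at most $(n+1)\tau\le2^n\tau\le\beta H/128$. It follows that
\[
V_\tau^\star(n)\ge H-\frac{\beta H}{128}\qquad\text{and}\qquad V^{(t)}(n)\le H-w_t(n)+\frac{\beta H}{128}.
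\]
For $t<T_n$, both gaps at state $n$ are thus at least $\beta H/8\ge cH$. \qed

\subsection{Proof of part (b)}

Take $n:=\lfloor H/8\rfloor$, $c_0:=H/2$ and $c_i:=\gamma c_{i-1}-1$. Then $c_i\ge H/2-3i/2\ge5H/16$ for all $i\le n$. Let $z_t(i):=(c_i-w_t(i))_+$ and $m:=\lceil\log_2H\rceil$. By \eqref{eq:gap} and \eqref{eq:w}, $z_t(i)\le x_t(i)H$ for all $i$, and for $i\ge1$,
\begin{equation}\label{eq:z}
\Gamma_t(i)\le z_t(i-1)-1,\qquad z_t(i)\le x_t(i)\,z_t(i-1).
\end{equation}

We claim that $x_t(i)\le1/2$ for all $i\ge tm$. This holds at $t=0$. If it holds at time $t$, then \eqref{eq:z} gives
\[
z_t(j)\le2^{-m}H\le1\qquad\text{for all }j\ge(t+1)m-1 .
\]
Hence $\Gamma_t(i)\le0$ for $i\ge(t+1)m$, and Proposition~\ref{prop:two}(i) gives $x_{t+1}(i)\le1/2$ for these $i$. This proves the claim.

The relations \eqref{eq:gap}, \eqref{eq:w} and \eqref{eq:z} also hold for the unregularized values of $\pi^{(t)}$. If $(t+1)m\le n$, the same bound on $z_t(n)$ then gives
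\[
V^\star(n)-V^{(t)}(n)\ge c_n-1\ge\frac H4 . 
\]
This completes the proof. \qed

\end{document}
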